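# Global Exponential Tracking and Parameter Convergence for Euler Lagrange Systems with Position Feedback and an Interval Exciting Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a concurrent learning controller for fully actuated Euler Lagrange systems that measures only positions. The parameters are assumed to lie in a known compact convex set on which the usual model bounds hold. The desired regression matrix is assumed to be exciting on one interval $[0,T]$, over which the reference is known in advance. For every initial position and velocity, the position, velocity and parameter errors stay below a fixed multiple of the initial error, and after time $T$ they decay at any prescribed exponential rate. The required gain is independent of the initial state, the multiple is independent of the rate, and all signals are bounded. If the parameter set has interior points, interval excitation is necessary for such an estimate, even with velocity measurements. For analytic, minimally parameterized models, it can be replaced by an arbitrarily small and short probing motion. Sufficiently small measurement noise causes an error at most proportional to its amplitude.

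## I. Introduction

Classical adaptive controllers identify the model parameters when the regression matrix is persistently exciting (PE). Concurrent learning [1] weakens this requirement by reusing recorded data. Its dependence on state derivatives was addressed with an estimator in [2] and with integration in [3], and a composite learning version for robots was given in [4]. For Euler Lagrange (EL) systems, global exponential convergence of the tracking and parameter errors under interval excitation (IE) was recently reported in [5]. These designs measure the full state, and their excitation conditions concern closed loop signals.

Less is known when only positions are measured. With a known model, global asymptotic [6] and global exponential [7] tracking are possible. With unknown parameters, [8] obtains global asymptotic tracking without identification, and [9] obtains uniform global asymptotic stability under PE. The recent design in [10] tracks exponentially, but it is semi-global and needs the inertia matrix. The velocity-free funnel controller of [11] bounds the tracking error without driving it to zero. Output feedback concurrent learning for linear plants is treated in [12].

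Our starting point is the paper of Zergeroglu, Tatlicioglu and Obuz [13]. They build the history stack from the desired trajectory, so that its rank can be checked off-line. For a robot that starts at rest, they state semi-global exponential convergence under both state and output feedback. However, the recorded torques belong to the actual motion. This leaves a constant bias in a fixed stack, and the stated convergence can fail (Remark 2). No result of [13] is used below.

In this work, exponential convergence is proved under the off-line rank condition of [13], with a different controller and a stronger conclusion.

- Theorem 1 uses positions only and is global. One gain serves all initial positions and velocities, and no friction is needed. The rate is arbitrary, and the overshoot does not grow with it.
- Theorem 2 shows that, for a parameter set with interior points, the excitation condition is necessary and the waiting time $T$ is essentially optimal.
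- Theorem 3 covers references with no excitation, for analytic and minimally parameterized models, at the price of a small probing motion.
- Theorem 4 gives an error bound that is linear in sufficiently small noise and disturbances.

As in [13], bounds on the model are known and the torque is unconstrained. To our knowledge, global exponential convergence of both errors without velocity measurements and without PE has not been obtained before for this class of systems.

Several ingredients are borrowed. The feedforward term is the desired compensation of [14], and the stack is that of [13]. The feedback combines a first-order velocity filter, as in [6], [8], with a barrier gain from funnel control [15] and a shift of the initial error similar to [16]. The bias is removed by comparing recorded torques with those of a simulated closed loop, which is the principle of the off-line DIDIM identification method [17]. The new steps are a strict Lyapunov function that brings every initial state close to the reference in a fixed time, and a proof that the simulation-based update is then a contraction on the whole parameter set.

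## II. Dynamic Model and Properties

We consider the system

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F\dot q=\tau ,\qquad q,\tau\in\mathbb R^n, \tag{1}$$

with inertia matrix $M$, centripetal–Coriolis matrix $C$, gravity vector $G$ and constant friction matrix $F$, which may be zero. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $t_+=\max\{t,0\}$.

**Property 1.** The plant is the member $\vartheta=\theta$ of a known family $M_\vartheta,C_\vartheta,G_\vartheta,F_\vartheta$ that is linear in $\vartheta\in\mathbb R^p$. Each $M_\vartheta$ is symmetric and twice continuously differentiable, $C_\vartheta$ is formed from its Christoffel symbols, and $G_\vartheta$ is continuously differentiable. Thus

$$Y(q,v,w)\vartheta\triangleq M_\vartheta(q)w+C_\vartheta(q,v)v+G_\vartheta(q)+F_\vartheta v \tag{2}$$

defines a continuously differentiable regression matrix $Y$.

**Property 2.** The matrix $C_\vartheta(q,v)$ is linear in $v$, and along any motion

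$$\dot M_\vartheta=C_\vartheta(q,\dot q)+C_\vartheta^T(q,\dot q). \tag{3}$$

**Assumption 1.** The vector $\theta$ lies in a known compact convex set $\Theta$. There are $m_1,m_2,\zeta>0$ such that, for all $\vartheta\in\Theta$ and $q,q',v\in\mathbb R^n$,

$$\begin{gathered}
m_1I\le M_\vartheta(q)\le m_2I,\qquad \|C_\vartheta(q,v)\|\le\zeta\|v\|,\qquad \|F_\vartheta\|\le\zeta,\\
\|M_\vartheta(q)-M_\vartheta(q')\|+\|G_\vartheta(q)-G_\vartheta(q')\|\le\zeta\|q-q'\|,\\
\|C_\vartheta(q,v)-C_\vartheta(q',v)\|\le\zeta\|q-q'\|\,\|v\|.
\end{gathered}\tag{4}$$

**Assumption 2.** The desired trajectory $q_d$ is twice continuously differentiable, and $\|q_d\|,\|\dot q_d\|,\|\ddot q_d\|$ are bounded by a known constant $\zeta_d$. It is known in advance on the interval $[0,T]$ used below.

We write $Y_d(t)\triangleq Y(q_d,\dot q_d,\ddot q_d)$.

**Remark 1.** The bounds (4) are those of [13]. For revolute manipulators they hold on every compact parameter set on which the inertia matrix is positive definite.

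If only the constants in (4) and a bound on $\|G(0)\|$ are known, one can take for $\Theta$ the set of all parameters obeying these bounds. This set is closed and convex. Any recession direction $\nu$ satisfies $Y\nu\equiv0$, so the set is compact under condition (5) below.

## III. Output Feedback Control

The objective is to track $q_d$ and identify $\theta$ from measurements of $q$. Throughout this section the reference is assumed to be IE on $[0,T]$, that is,

$$\int_0^T Y_d^TY_d\,dt>0. \tag{5}$$

The rank condition of [13], with sampling times in $[0,T]$, implies (5), because a vector annihilated by $Y_d$ on $[0,T]$ is also annihilated by its filtered version. By continuity, we can fix $t_0\in(0,T)$ such that $\int_{t_0}^TY_d^TY_d\,dt>0$.

The controller approaches the reference during $[0,t_0]$, records data during $[t_0,T]$, and learns from these data after $T$.

The symbols $c,c_1,c_2,\mu$ denote positive constants that depend only on the model family, the data of Assumption 1, $\zeta_d$ and $t_0$. The value of $c$ may change from line to line. The phrase "for large $k$" means $k\ge k_0$, where $k_0\ge1$ may also depend on $T$ and on the off-line part of the stack. None of these constants depends on $\theta$, the initial conditions, the gain $k$ or the rate $\lambda$.

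### A. Error System Development and Controller Design

Let $\hat\theta$ be the parameter estimate, and define

$$e\triangleq q_d-q,\qquad \tilde\theta\triangleq\theta-\hat\theta,\qquad y\triangleq\begin{bmatrix}e^T&\dot e^T&\tilde\theta^T\end{bmatrix}^T. \tag{6}$$

The measured initial error is removed by the shift

$$z\triangleq e-\sigma(t)e(0),\qquad \sigma(t)\triangleq(1-2t/t_0)_+^3. \tag{7}$$

The function $\sigma$ is twice continuously differentiable, $z(0)=0$, and $z=e$ for $t\ge t_0/2$. For a gain $k\ge1$, the velocity surrogate $e_f$ is generated by

$$e_f=kz-\omega,\qquad \dot\omega=k\phi(s)e_f,\qquad \omega(0)=0, \tag{8}$$

where

$$s\triangleq\|kz\|^2+\|e_f\|^2,\qquad \phi(s)\triangleq\max\Big\{1,\frac1{2(1-s)}\Big\},\quad 0\le s<1. \tag{9}$$

The control torque is

$$\tau=Y_d\hat\theta+k\phi(s)^2(kz+e_f). \tag{10}$$

The feedback is locally Lipschitz for $s<1$ and linear for $s\le1/2$. For every initial state of the plant, $s(0)=0$.

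Set $x_1=kz$, $x_2=\dot z$, $x_3=e_f$ and $x=(x_1,x_2,x_3)$. From (1) and (7)–(10),

$$\begin{aligned}
\dot x_1&=kx_2,\\
M(q)\dot x_2&=-C(q,\dot q)x_2-k\phi^2(x_1+x_3)+f,\\
\dot x_3&=kx_2-k\phi x_3,
\end{aligned}\tag{11}$$

where

$$\begin{aligned}
f={}&Y_d\tilde\theta+[M(q)-M(q_d)]\ddot q_d+[C(q,\dot q)-C(q_d,\dot q_d)]\dot q_d\\
&+G(q)-G(q_d)-F\dot e-\ddot\sigma M(q)e(0)-\dot\sigma C(q,\dot q)e(0).
\end{aligned}\tag{12}$$

Let $\varrho(t)=\|e(0)\|$ for $t<t_0/2$ and $\varrho(t)=0$ afterwards. Then $\|e\|+\|\dot e\|\le c(\|x\|+\varrho)$ and $\|C(q,\dot q)\|\le c(1+\|x\|+\varrho)$. Applying (4) to (12) gives

$$\|f\|+\|C(q,\dot q)\|\,\|x_2\|\le c\big(\|\tilde\theta\|+\|x\|+\varrho+\|x\|^2+\varrho^2\big). \tag{13}$$

*History stack.* Fix $\beta>0$. For sampling times $t_1,\dots,t_N\in(t_0,T]$, let

$$\mathcal Y_i\triangleq\int_{t_0}^{t_i}\beta\exp(-\beta(t_i-t))Y_d(t)\,dt,\qquad
\mathcal U_i\triangleq\int_{t_0}^{t_i}\beta\exp(-\beta(t_i-t))\tau(t)\,dt. \tag{14}$$

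Suppose that $\mathcal Y_i\nu=0$ for every choice of $t_i$. Differentiating in $t_i$ gives $Y_d\nu=0$ on $[t_0,T]$, so $\nu=0$. Hence $N\le p$ times can be chosen off-line such that $\Lambda\triangleq\sum_i\mathcal Y_i^T\mathcal Y_i>0$. The piecewise smooth kernel

$$W(t)\triangleq\Lambda^{-1}\sum_{i:\,t_i\ge t}\beta\exp(-\beta(t_i-t))\mathcal Y_i^T$$

satisfies

$$\int_{t_0}^TWY_d\,dt=I,\qquad \int_{t_0}^TW\tau\,dt=\Lambda^{-1}\sum_{i=1}^N\mathcal Y_i^T\mathcal U_i. \tag{15}$$

On $[0,T]$ the estimate is held at its initial value $\hat\theta(0)\in\Theta$. Take $k$ large enough that $t_0+k^{-2}\le T$. The controller stores $x_1(t_0)$, $x_3(t_0)$ and

$$D\triangleq\begin{bmatrix}\Lambda^{-1}\sum_{i}\mathcal Y_i^T\mathcal U_i\\[2pt] k^3\big(e(t_0+k^{-2})-e(t_0)\big)\end{bmatrix}\in\mathbb R^{p+n}. \tag{16}$$

*Replay.* The motion on $[t_0,T]$ is determined by known quantities and by the unknown vector $\xi^*\triangleq(\theta,k\dot e(t_0))$. Let

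$$\Xi\triangleq\Theta\times\{b\in\mathbb R^n:\|b\|\le B\},$$

where $B$ is the constant in Theorem 1.

For $\xi=(\vartheta,b)\in\Xi$, simulate the closed loop (1), (8)–(10) on $[t_0,T]$. Use the plant parameter $\vartheta$, the constant estimate $\hat\theta(0)$ and the initial state $(x_1(t_0),b/k,x_3(t_0))$. Let $\mathcal R(\xi)$ be the value of (16) in this simulation. By uniqueness of solutions,

$$\mathcal R(\xi^*)=D\qquad\text{whenever }\xi^*\in\Xi. \tag{17}$$

*Update rule.* Let $\Pi$ be the Euclidean projection onto $\Xi$. Starting from $\xi_0=(\hat\theta(0),0)$, define $\xi_j=(\vartheta_j,b_j)$ by

$$\xi_{j+1}=\Pi\big(\xi_j+D-\mathcal R(\xi_j)\big). \tag{18}$$

Given a rate $\lambda>0$, set $\Delta=(\ln2)/\lambda$ and

$$\dot{\hat\theta}=2\lambda(\vartheta_j-\hat\theta),\qquad T+j\Delta\le t<T+(j+1)\Delta,\quad j=0,1,\dots \tag{19}$$

The simulation that produces $\mathcal R(\xi_j)$ runs during this same interval, with time scaled by $(T-t_0)/\Delta$. The controller therefore consists of finitely many differential equations with periodic resets. By convexity, $\hat\theta$ stays in $\Theta$.

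Before projection, the parameter increment in (18) is $\Lambda^{-1}\sum_i\mathcal Y_i^T(\mathcal U_i-\hat{\mathcal U}_i)$, where $\hat{\mathcal U}_i$ is the simulated value of $\mathcal U_i$. The rule of [13] uses $\mathcal Y_i\hat\theta$ in place of $\hat{\mathcal U}_i$.

**Remark 2.** This replacement matters. In [13], where the filters start at time zero, the update rule is

$$\dot{\hat\theta}=\Gamma Y_d^T(\dot e+\alpha e)+k_\theta\Gamma\sum_i\mathcal Y_i^T(\Omega_i+\mathcal Y_i\tilde\theta),\qquad \Omega_i=\mathcal U_i-\mathcal Y_i\theta .$$

The proof there bounds $\Omega_i$ by the current tracking error, although $\Omega_i$ is constant once it has been recorded. For a fixed stack, $y\to0$ forces $\sum_i\mathcal Y_i^T\Omega_i=0$, and this need not hold.

For example, take $\theta(\ddot q+\dot q)=\tau$, $q_d=1-\cos t$, $\tilde\theta(0)=\dot e(0)=0$, $e(0)\neq0$ and one sample $t_1\in[1/2,1]$. Then $\mathcal Y_1>0$. Fix any constant positive gains. Until the sample is recorded, the loop is a linear system with analytic coefficients, and $\ddot e(0)\ne0$. Thus $\Omega_1$ is an analytic function of $t_1$ whose derivative at zero is $-\beta\theta\ddot e(0)\ne0$. Convergence fails for all but finitely many $t_1\in[1/2,1]$.

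### B. Stability Analysis

**Theorem 1.** Let Assumptions 1 and 2 and condition (5) hold. There are constants $B$, $K$ and $k_0$ with the following property. Let $\lambda>0$ and $k\ge k_0(1+\lambda)$. For all $\theta,\hat\theta(0)\in\Theta$ and all $q(0),\dot q(0)\in\mathbb R^n$, the position feedback controller (7)–(10), (18), (19) gives a unique solution on $[0,\infty)$, and

$$\|y(t)\|\le K\|y(0)\|\exp\big(-\lambda(t-T)_+\big),\qquad t\ge0. \tag{20}$$

Moreover, $\|e(t)-\sigma(t)e(0)\|<1/k$ for all $t\ge0$, and

$$k^2\|e(t)\|+k\|\dot e(t)\|\le K\min\big\{1,\ \|y(0)\|\exp(-\lambda(t-T)_+)\big\},\qquad t\ge t_0. \tag{21}$$

The torque is continuous, all signals are bounded, and $\phi=1$ for $t\ge t_0$. The constants $B$ and $K$ depend only on the model family, the data of Assumption 1, $\zeta_d$ and $t_0$.

In particular, (20) gives the global exponential estimate $\|y(t)\|\le K\exp(\lambda T)\|y(0)\|\exp(-\lambda t)$.

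**Proof.** *Step 1: a strict Lyapunov function.* This step applies to any solution of (11) with $s<1$ and to any plant parameter in $\Theta$. Put $a=3+2m_2$ and $A=\sqrt{6a^3}$, so that $A\ge a$ and $A\ge2\sqrt{30m_2}$. Define

$$\begin{gathered}
H\triangleq\frac12x_2^TMx_2+\frac12\int_0^s\phi(u)^2\,du,\qquad X\triangleq(x_1-2x_3)^TMx_2,\\
V\triangleq2A\big(\sqrt{1+H}-1\big)+X.
\end{gathered}\tag{22}$$

Since $\phi\ge1$ is nondecreasing,

$$\|x\|^2\le cH,\qquad s\le\min\{1,2H\}\le\frac{3H}{1+H},\qquad 2H\le x_2^TMx_2+\phi^2s. \tag{23}$$

Let $J=H/\sqrt{1+H}$. From $\|x_1-2x_3\|\le\sqrt{5s}$ and $\|Mx_2\|\le\sqrt{2m_2H}$ we get $|X|\le\sqrt{30m_2}\,J\le AJ/2$. The first term of $V$ lies between $AJ$ and $2AJ$, so $AJ/2\le V\le5AJ/2$. Since $H\le J+J^2\le2H$, it follows that

$$V\ge0,\qquad c^{-1}H\le V+V^2\le cH. \tag{24}$$

Differentiating along (11) and using (3) yields

$$\begin{aligned}
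\dot H={}&-k\phi^3\|x_3\|^2+x_2^Tf,\\
\dot X={}&-kx_2^TMx_2+2k\phi x_3^TMx_2-k\phi^2(x_1-2x_3)^T(x_1+x_3)\\
&+(x_1-2x_3)^T(C^Tx_2+f).
\end{aligned}$$

Young's inequality gives

$$\begin{gathered}
2\phi x_3^TMx_2\le\tfrac12x_2^TMx_2+2m_2\phi^2\|x_3\|^2,\\
(x_1-2x_3)^T(x_1+x_3)\ge\tfrac12\big(\|x_1\|^2+\|x_3\|^2\big)-3\|x_3\|^2.
\end{gathered}\tag{25}$$

Together with the last inequality in (23), these imply

$$\dot X\le-kH+ka\phi^2\|x_3\|^2+\sqrt{5s}\,\big(\|f\|+\|C\|\,\|x_2\|\big).$$

Therefore

$$\dot V\le-kH+k\phi^2\|x_3\|^2\Big[a-\frac{A\phi}{\sqrt{1+H}}\Big]+c\sqrt{\frac H{1+H}}\,\big(\|f\|+\|C\|\,\|x_2\|\big). \tag{26}$$

If the bracket is positive, then $\phi^2<a^2(1+H)/A^2$. In either case, (23) shows that the second term of (26) is at most

$$\frac{ka^3(1+H)s}{A^2}\le\frac{3ka^3H}{A^2}=\frac{kH}2 .$$

In the last term of (26), insert (13). Bound the square root by $\sqrt H$ where it multiplies a linear term, and by $1$ where it multiplies a quadratic term. The result is at most $c(\sqrt H\|\tilde\theta\|+H+\varrho^2)$. For large $k$, this is at most $kH/4+c(\|\tilde\theta\|^2/k+\varrho^2)$. By (24),

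$$\dot V\le-2\mu k(V+V^2)+c_1\Big(\frac{\|\tilde\theta\|^2}k+\varrho^2\Big). \tag{27}$$

*Step 2: approach to the reference in fixed time.* Since $s(0)=0$, we have $H(0)\le c\|y(0)\|^2$. By (27), $V+V^2$ cannot exceed the larger of its initial value and

$$\frac{c_1}{2\mu k}\sup\Big(\frac{\|\tilde\theta\|^2}{k}+\varrho^2\Big).$$

Thus $H$ is bounded as long as $\hat\theta$ is defined and lies in $\Theta$. Because $\int_0^1\phi^2\,du=\infty$, the variable $s$ stays bounded away from $1$, and the solution can be continued.

On $[0,T]$ the estimate is constant. The solution therefore exists there, with $H\le c\|y(0)\|^2$. By (7) and (23),

$$\|y(t)\|\le c\|y(0)\|,\qquad 0\le t\le T. \tag{28}$$

On $[t_0/2,T]$ we have $\varrho=0$. Put $V_*=c_1\|\tilde\theta(0)\|^2/(\mu k^2)$. Whenever $V\ge V_*$, inequality (27) gives

$$\frac d{dt}\frac V{1+V}\le-\mu k\frac V{1+V}.$$

In particular, once $V\le V_*$ holds, it continues to hold up to time $T$. For each $t\in[t_0,T]$, either $V(t)\le V_*$ or

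$$\frac{V(t)}{1+V(t)}\le\exp(-\mu kt_0/2)\min\{1,V(t_0/2)\}.$$

For large $k$, the exponential is at most $1/(2k^2)$. The second alternative then gives $V(t)\le k^{-2}\min\{1,V(t_0/2)\}$. Since $\|\tilde\theta(0)\|\le\min\{\operatorname{diam}\Theta,\|y(0)\|\}$, both alternatives yield

$$V(t)\le\frac{c_2}{k^2}\min\{1,\|y(0)\|^2\},\qquad t_0\le t\le T. \tag{29}$$

We take $c_2\ge c_1(\operatorname{diam}\Theta)^2/\mu$. By (27), the bound $V\le c_2/k^2$ then persists after $T$ for any estimate with values in $\Theta$.

By (23) and (24), for large $k$,

$$V\le 2c_2/k^2\quad\Longrightarrow\quad \|x\|^2\le cV\ \text{ and }\ s\le1/4. \tag{30}$$

Hence $\phi=1$ from time $t_0$ on. There is also a constant $B$, with the dependence stated in the theorem, such that

$$k\|x(t_0)\|\le B\min\{1,\|y(0)\|\}. \tag{31}$$

*Step 3: parameter convergence.* By (31), $\xi^*\in\Xi$ and $\|\xi_0-\xi^*\|\le c\|y(0)\|$. We now apply Lemma 1 of the Appendix, which relies only on Step 1 and whose hypothesis follows from (31). For large $k$, the map $\mathcal R$ is defined on all of $\Xi$, and $\xi\mapsto\xi-\mathcal R(\xi)$ has Lipschitz constant at most $1/2$.

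The update rule is thus well defined, and by Step 2 the solution exists for all time. Since $\Pi$ is nonexpansive and fixes $\xi^*$, equations (17) and (18) give

$$\|\xi_{j+1}-\xi^*\|\le\big\|\xi_j-\xi^*-\mathcal R(\xi_j)+\mathcal R(\xi^*)\big\|\le\tfrac12\|\xi_j-\xi^*\|. \tag{32}$$

On the $j$th interval in (19), we have $2^{-j}\le2\exp(-\lambda(t-T))$ and

$$\dot{\tilde\theta}=-2\lambda\tilde\theta+2\lambda(\theta-\vartheta_j).$$

Variation of constants gives, for $t\ge T$,

$$\|\tilde\theta(t)\|\le\big(\|\tilde\theta(0)\|+4\|\xi_0-\xi^*\|\big)\exp(-\lambda(t-T))\le c\|y(0)\|\exp(-\lambda(t-T)). \tag{33}$$

*Step 4: tracking.* Take $k_0\ge2/\mu$, so that $\mu k\ge2\lambda$. Insert (33) into (27), drop the term in $V^2$, and integrate from $T$ using (29). This gives

$$V(t)\le\frac c{k^2}\|y(0)\|^2\exp(-2\lambda(t-T)),\qquad t\ge T.$$

For $t\ge t_0$ we have $x_1=ke$, $x_2=\dot e$ and $V\le c_2/k^2$. The last display, (29) and (30) therefore prove (21). Estimate (20) follows from (21), (28) and (33). The bound on $e-\sigma e(0)$ follows from $s<1$.

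Finally, $x$, $\phi$ and $\hat\theta$ are continuous and bounded, and hence so are $\omega=x_1-x_3$ and $\tau$. The iterates lie in $\Xi$, and the simulated signals are bounded by Lemma 1. ∎

**Remark 3.** The result is global in the initial state of the plant. The controller is initialized as prescribed in (7), (8) and (18), which requires only the measured $q(0)$. The barrier in (9) can act only before $t_0$, and large initial errors call for large torques during that interval. We have not tried to optimize $k_0$.

## IV. Extensions

### A. Necessity of the Excitation Condition

Let $T^*$ be the infimum of the times $T$ for which (5) holds, with $T^*=\infty$ if there is none. Theorem 1 applies to every $T>T^*$. The next result shows that no smaller threshold is possible.

**Theorem 2.** Let $\Theta$ have nonempty interior. Consider a causal controller and estimator that may use $q_d$, $\Theta$, $\hat\theta(0)$ and the history of $(q,\dot q)$, and whose closed loop solutions exist and are unique. If it satisfies (20) with some constants $K,\lambda,T>0$, for all $\theta,\hat\theta(0)\in\Theta$ and all initial states, then

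$$T^*\le T+\frac{\ln K}\lambda .$$

In particular, exponential convergence in the sense of (20) requires IE. Achieving every rate with the same $K$ and $T$ requires $T\ge T^*$.

**Proof.** We have $K\ge1$, so we may assume $T^*>0$. Let $0<T'<T^*$. There is a unit vector $\nu$ with $Y_d\nu=0$ on $[0,T']$.

Take an interior point $\theta_0$ of $\Theta$, and set $\hat\theta(0)=\theta_0$ and $e(0)=\dot e(0)=0$. For the plant $\theta=\theta_0$, estimate (20) gives $q\equiv q_d$ and $\hat\theta\equiv\theta_0$, and hence $\tau=Y_d\theta_0$.

For small $\epsilon>0$, the plant $\theta=\theta_0+\epsilon\nu$ is admissible, and the same signals solve its closed loop on $[0,T']$. For this plant, $\|y(T')\|=\|y(0)\|=\epsilon$. Thus $1\le K\exp(-\lambda(T'-T)_+)$, which gives $T'\le T+(\ln K)/\lambda$. Let $T'$ increase to $T^*$. ∎

For such $\Theta$, Theorems 1 and 2 show that position feedback achieves a global exponential estimate for $y$ on exactly the same references as state feedback.

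### B. References Without Excitation

For a reference that is not IE, Theorem 2 shows that (20) must be relaxed. An arbitrarily small relaxation on an arbitrarily short interval is enough. The hypothesis on $Y$ below holds for rigid manipulators written in base parameters.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that $Y$ is real analytic and that $Y(\cdot)\nu\equiv0$ only for $\nu=0$. Let $T>0$ and $0<\epsilon\le1$. There is a smooth function $\chi$, supported in $(T/2,T)$, such that Theorem 1 applies to the reference $q_d+\chi$. With the resulting controller, the error $y$ relative to the original reference satisfies

$$\|y(t)\|\le K\|y(0)\|\exp\big(-\lambda(t-T)_+\big)+\epsilon\,\mathbf 1_{(T/2,T)}(t).$$

The constant $K$ is independent of $\epsilon$ and $\lambda$. The threshold $k_0$ depends on $\chi$.

**Proof.** Fix distinct times $t'_1,\dots,t'_p\in(T/2,T)$. Choose smooth cutoff functions with disjoint supports in this interval, the $i$th being equal to one near $t'_i$.

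We select $d_i\in\mathbb R^{3n}$ successively and put

$$Z_i=Y\big((q_d,\dot q_d,\ddot q_d)(t'_i)+d_i\big).$$

Suppose the matrices already selected have a common null vector $\nu\ne0$. The analytic function $Y(\cdot)\nu$ does not vanish identically on any open set. An arbitrarily small $d_i$ therefore gives $Z_i\nu\ne0$, which lowers the dimension of the common kernel. After at most $p$ steps the kernel is trivial, and we set the remaining $d_i$ to zero.

Multiply the $i$th cutoff by the quadratic polynomial whose value and first two derivatives at $t'_i$ form $d_i$. Let $\chi$ be the sum of these products. For small enough $d_i$, we have $\|\chi\|+\|\dot\chi\|+\|\ddot\chi\|\le\epsilon$.

The regression matrix of $q_d+\chi$ is continuous and equals $Z_i$ at $t'_i$, so its Gram matrix on $[T/2,T]$ is positive definite. Apply Theorem 1 with $t_0=T/2$ and with $\zeta_d+1$ in place of $\zeta_d$. Its constant $K$ does not depend on $\chi$. The error vectors for the two references differ by $(\chi,\dot\chi,0)$, which proves the claim. ∎

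### C. Measurement Noise and Disturbances

Suppose now that the controller receives $q+w_q$ in place of $q$, and that the plant receives $\tau+w_\tau$. The signals $w_q$ and $w_\tau$ need only be measurable.

**Theorem 4.** Fix a controller as in Theorem 1. For every $R>0$ there are $\varepsilon_R,K_R>0$, depending also on the controller, with the following property. If $\|y(0)\|\le R$ and $\|w_q(t)\|,\|w_\tau(t)\|\le\varepsilon\le\varepsilon_R$ for all $t$, then the solution exists for all time and

$$\|y(t)\|\le K_R\Big(\|y(0)\|\exp\big(-\lambda(t-T)_+\big)+\varepsilon\Big).$$

**Proof.** The constants in $O(\cdot)$ may depend on $R$ and on the controller.

On $[0,T]$, the closed loop equations for $(q,\dot q,\omega)$ are locally Lipschitz in the state and in $w_q(t)$, $w_q(0)$ and $w_\tau(t)$, wherever the measured value of $s$ is below $1$. By Step 2, the unperturbed solutions with $\|y(0)\|\le R$ stay in a compact subset of this region. By Gronwall's inequality, for small $\varepsilon$ the perturbed solution exists on $[0,T]$. Its state, commanded torque and stored data are within $O(\varepsilon)$ of the unperturbed ones.

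The same argument applies to the simulations, whose initial states change by $O(\varepsilon)$. Thus $\mathcal R$ changes by $O(\varepsilon)$, uniformly on $\Xi$. With $\xi^*$ taken from the unperturbed solution, (32) becomes

$$\|\xi_{j+1}-\xi^*\|\le\tfrac12\|\xi_j-\xi^*\|+O(\varepsilon).$$

Hence (33) holds with an additional term $O(\varepsilon)$, and $\hat\theta$ remains in $\Theta$.

For $t\ge T$, define $x=(ke,\dot e,ke-\omega)$ from the true position. For small $\varepsilon$, we have $V(T)<2c_2/k^2$. As long as $V\le2c_2/k^2$, implication (30) shows that the measured value of $s$ is below $1/2$. The perturbations then add $O(\varepsilon)$ to $\dot x_2$ and $\dot x_3$ in (11).

In this region, the gradient of $V$ with respect to $(x_2,x_3)$ is $O(\sqrt V)$. From (27) and Young's inequality,

$$\dot V\le-\tfrac32\mu kV+c_1\|\tilde\theta\|^2/k+O(\varepsilon^2).$$

At $V=2c_2/k^2$, the right side is at most $-2\mu c_2/k+O(\varepsilon^2)$, which is negative for small $\varepsilon$. The solution therefore never leaves the region. Since $\tfrac32\mu k>2\lambda$, integrating this inequality with the perturbed form of (33) completes the proof. ∎

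## V. Conclusions

For EL systems with known model bounds, interval excitation of the desired trajectory is enough for global exponential tracking and parameter convergence from position measurements. A barrier feedback brings the motion close to the reference before data are recorded, whatever the initial state. Replaying the closed loop then removes the bias of the desired-state stack and accounts for the unmeasured velocity.

The rate can be assigned freely, and for parameter sets with interior points the excitation condition is necessary. Torque limits and the case in which no parameter bounds are known are not covered.

## Appendix: Proof of the Replay Bound

**Lemma 1.** Suppose that the stored values satisfy $k\|(x_1(t_0),x_3(t_0))\|\le B$. For large $k$ and every $\xi\in\Xi$, the simulation exists on $[t_0,T]$, with $\|x\|\le c/k$ and $\phi=1$. Moreover,

$$\big\|\mathcal R(\xi)-\mathcal R(\xi')-(\xi-\xi')\big\|\le\frac{c_W}k\|\xi-\xi'\|,\qquad \xi,\xi'\in\Xi. \tag{34}$$

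Here $c_W$ denotes a constant that depends only on the same data as $c$, on $T$ and on $W$.

**Proof.** Each simulation solves (11) for a plant in $\Theta$, with $\varrho=0$ and $\|x(t_0)\|\le2B/k$. For large $k$ this gives $V(t_0)\le c/k^2$. By (27), $V\le c/k^2$ throughout $[t_0,T]$. The first assertions follow from (23) and (24). In particular, the simulated $q$ and $\dot q$ stay in a fixed ball.

For the simulation with $\xi=(\vartheta,b)$, write

$$M=M_\vartheta(q),\qquad h=[Y(q,\dot q,\ddot q_d)-Y_d]\vartheta .$$

Equations (2) and (10) give two expressions for the torque:

$$\tau=Y_d\vartheta+h-M\ddot e=Y_d\hat\theta(0)+k(x_1+x_3). \tag{35}$$

Together with (3) and $\|x\|\le c/k$, this shows that

$$\|\dot e\|\le c/k,\qquad \|\ddot e\|\le c,\qquad \|M\|+\|\dot M\|\le c. \tag{36}$$

Mark the signals of the simulation for $\xi'$ with a prime, and let $\delta$ denote an unprimed quantity minus the primed one. Then

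$$\delta h=[Y(q,\dot q,\ddot q_d)-Y(q',\dot q',\ddot q_d)]\vartheta+[Y(q',\dot q',\ddot q_d)-Y_d]\,\delta\vartheta .$$

The regularity in Property 1 and the bound $\|x'\|\le c/k$ imply

$$\|\delta h\|\le c\Big(\|\delta x\|+\frac{\|\delta\vartheta\|}k\Big),\qquad
\|\delta M\|+\|\delta\dot M\|\le c\big(\|\delta x\|+\|\delta\vartheta\|\big). \tag{37}$$

Subtracting the equations of the two simulations gives

$$\delta\dot x_1=k\,\delta x_2,\qquad M\,\delta\dot x_2=-k(\delta x_1+\delta x_3)+g,\qquad \delta\dot x_3=k\,\delta x_2-k\,\delta x_3, \tag{38}$$

where $g=Y_d\,\delta\vartheta+\delta h-\delta M\,\ddot e'$. By (36) and (37), $\|g\|\le c(\|\delta x\|+\|\delta\vartheta\|)$.

Define

$$H_\delta=\tfrac12\big(\delta x_2^TM\delta x_2+\|\delta x_1\|^2+\|\delta x_3\|^2\big),\qquad X_\delta=(\delta x_1-2\delta x_3)^TM\delta x_2,$$

and $V_\delta=AH_\delta+X_\delta$. Since $|X_\delta|\le\sqrt{5m_2}\,H_\delta\le AH_\delta/2$, both $H_\delta$ and $V_\delta$ are bounded above and below by positive constant multiples of $\|\delta x\|^2$.

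Differentiate along (38), and apply (25) to $\delta x$ with $\phi=1$. This yields

$$\begin{aligned}
\dot H_\delta&=-k\|\delta x_3\|^2+\delta x_2^T\big(g+\tfrac12\dot M\delta x_2\big),\\
\dot X_\delta&\le-kH_\delta+ka\|\delta x_3\|^2+(\delta x_1-2\delta x_3)^T(g+\dot M\delta x_2).
\end{aligned}$$

Because $A\ge a$, for large $k$ we obtain

$$\dot V_\delta\le-kH_\delta+c\|\delta x\|\big(\|\delta x\|+\|\delta\vartheta\|\big)\le-\frac k2H_\delta+\frac ck\|\delta\vartheta\|^2 .$$

Initially $\delta x(t_0)=(0,\delta b/k,0)$. Hence $V_\delta\le c\|\delta\xi\|^2/k^2$ on $[t_0,T]$. Using (38) once more,

$$\|\delta x\|\le\frac ck\|\delta\xi\|,\qquad \|\delta\ddot e\|\le c\|\delta\xi\|. \tag{39}$$

Let $\mathcal R_1$ and $\mathcal R_2$ be the two blocks of $\mathcal R$. By (15) and (35),

$$\delta\mathcal R_1-\delta\vartheta=\int_{t_0}^TW\big(\delta h-M\,\delta\ddot e-\delta M\,\ddot e'\big)\,dt. \tag{40}$$

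For continuously differentiable $P$ and $v$, integration by parts on the finitely many intervals where $W$ is smooth gives

$$\Big\|\int_{t_0}^TWP\dot v\,dt\Big\|\le c_W\,\sup\big(\|P\|+\|\dot P\|\big)\,\sup\|v\|.$$

Apply this with $(P,v)=(M,\delta\dot e)$ and with $(P,v)=(\delta M,\dot e')$, and bound the term in $\delta h$ directly. By (36), (37) and (39), each of the three contributions to (40) is at most $c_W\|\delta\xi\|/k$.

For the second block, Taylor's formula and $k\dot e(t_0)=b$ give

$$\delta\mathcal R_2-\delta b=k^3\int_0^{k^{-2}}(k^{-2}-u)\,\delta\ddot e(t_0+u)\,du .$$

By (39), the norm of the right side is at most $c\|\delta\xi\|/(2k)$. The two block estimates prove (34). ∎
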